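\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}

\newtheoremstyle{itbreak}{0.5em}{0.5em}{\itshape}{}{\bfseries}{:}{\newline}{}
\newtheoremstyle{upbreak}{0.5em}{0.5em}{}{}{\bfseries}{:}{\newline}{}
\theoremstyle{itbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{upbreak}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\I}{\;\middle|\;}
\newcommand{\e}{\vect{e}}
\newcommand{\K}{\mathcal{K}_G}
\newcommand{\graphs}{\mathcal{G}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

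\begin{document}

\title{An elementary comparison of the projection theta number\\ and the Szegedy number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silvestri proved that the projection theta number $\hat{\vartheta}(G)$ never exceeds the Szegedy number $\vartheta^+(G)$, and that the two coincide on vertex-transitive graphs. That proof relies on a theorem about doubly stochastic matrix scaling and on Szegedy's product theorem. We give a self-contained proof that uses neither. The inequality follows from a separating hyperplane and $\frac{a+b}{2}\geq\sqrt{ab}$, and the equality follows by averaging. As a complement, we show that the largest difference between the two numbers on graphs with $n$ nodes lies between $(n-2)/4$ and $n/4$.
\end{abstract}

\section{Introduction}

\subsubsection*{Background}

A colouring of a graph can be recorded in a symmetric matrix with one block for each colour class. If the blocks are filled with ones, the matrix has unit diagonal, and semidefinite relaxation leads to Szegedy's variant $\vartheta^+$ \cite{Szegedy} of the Lov\'asz theta number \cite{Lovasz}. If each block is divided by the size of its class, the matrix is a doubly stochastic projection whose trace counts the colours. Relaxing this second model gives the projection theta number $\hat{\vartheta}$ of Silvestri \cite{Silvestri}.

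The main result of \cite{Silvestri}, given there as Theorems 16 and 21, compares the two relaxations:
\begin{equation*}
\hat{\vartheta}(G)\leq\vartheta^+(G)\quad\text{for every graph $G$, and}\quad
\hat{\vartheta}(G)=\vartheta^+(G)\quad\text{for vertex-transitive $G$.}
\end{equation*}

\subsubsection*{Summary}

We prove both statements from the definitions. The inequality asks for a matrix of small trace whose $n$ row sums all equal one. By convexity, it is enough to satisfy one linear inequality in the row sums at a time, and for this easier task there is a matrix in closed form. Checking it takes one line. For the equality, we average an optimal matrix for $\hat{\vartheta}$ over the automorphism group and multiply it by a scalar.

\subsubsection*{Related Work}

The only earlier proof we know is the one in \cite{Silvestri}. It takes an optimal matrix $\matr{X}$ for $\vartheta^+$ and invokes the theorem of Brualdi, Parter and Schneider \cite{BPS} to find a positive diagonal matrix $\matr{D}$ for which $\matr{DXD}$ is doubly stochastic. Such a scaling can also be obtained variationally, following Marshall and Olkin \cite{MO}. The trace of $\matr{DXD}$ is then estimated through the largest eigenvalue of a doubly stochastic matrix. For the equality, \cite{Silvestri} brings in a third program, the Schrijver number $\vartheta^-$, proves $\hat{\vartheta}(G)\,\vartheta^-(\overline{G})\geq n$, and quotes Szegedy's theorem that $\vartheta^+(G)\,\vartheta^-(\overline{G})=n$ for vertex-transitive $G$.

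We keep from \cite{Silvestri} the idea of scaling $\matr{X}$ by diagonal matrices. Scaling by the square roots of a weight vector is familiar from weighted theta functions and their duality theory \cite{Knuth,CST}. Our contribution is the separation argument, which makes both the doubly stochastic scaling and the eigenvalue estimate unnecessary. The averaging technique is not new. It goes back to Lov\'asz \cite{Lovasz}, and the same computation is one step in the proof of the product theorem in \cite{DR} and \cite[Theorem 5.1]{Roberson}. We only observe that it applies to $\hat{\vartheta}$ directly, so that $\vartheta^-$ drops out.

\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} contains the definitions and the separation lemma. Section~\ref{sec:main} proves the main result. Section~\ref{sec:gap}, which is not needed for that proof, sharpens the estimate in \cite{Silvestri} for the largest gap between the two numbers.

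\subsection{Notation}

We mostly follow \cite{Silvestri}. Let $\graphs$ be the set of simple graphs on $[n]=\{1,\ldots,n\}$. We write $\overline{G}$ for the complement of $G$ and $\matr{A}_G$ for its adjacency matrix, and $\omega(G)$ and $\chi(G)$ for its clique number and chromatic number. The characteristic vector of $S\subseteq[n]$ is $\e_S$, and we put $\e=\e_{[n]}$ and $\matr{J}=\e\e^\T$. The identity matrix is $\matr{I}$. A matrix $\matr{X}$ has entries $x_{ij}$ and diagonal $\diag(\matr{X})$, while $\Diag(\vect{v})$ is the diagonal matrix with diagonal $\vect{v}$. Finally, $\matr{X}\geq\matr{0}$ means entrywise non-negative, and $\matr{X}\succeq\matr{0}$ means symmetric and positive semidefinite.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Two Relaxations}

\begin{definition}
For $G\in\graphs$, let
\begin{equation*}
\K:=\left\{\matr{M}\in\R^{n\times n}\I \matr{M}\succeq\matr{0},\ \matr{M}\geq\matr{0},\ \la\matr{M},\matr{A}_{\overline{G}}\ra=0\right\}.
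\end{equation*}
The \emph{projection theta number} and the \emph{Szegedy number} of $G$ are
\begin{align}
\hat{\vartheta}(G)&:=\min\left\{\tr(\matr{R})\I \matr{R}\in\K,\ \matr{R}\e=\e\right\},\label{eq:proj}\\
\vartheta^+(G)&:=\min\left\{k\I \matr{X}\in\K,\ \diag(\matr{X})=\e,\ k\matr{X}\succeq\matr{J}\right\}.\label{eq:szeg}
\end{align}
\end{definition}

These are the programs (3) and (4) of \cite{Silvestri}. The last constraint of \eqref{eq:szeg} is written there as $\left(\begin{smallmatrix}k&\e^\T\\ \e&\matr{X}\end{smallmatrix}\right)\succeq\matr{0}$. Both forms force $k\geq1$, and they are equivalent by the Schur complement.

The matrices in $\K$ vanish at all pairs of distinct non-adjacent nodes. They form a closed convex cone, which is preserved by $\matr{M}\mapsto\matr{DMD}$ for every diagonal $\matr{D}\geq\matr{0}$. Their entries are bounded by their trace, so $\{\matr{M}\in\K\mid\tr(\matr{M})\leq k\}$ is compact. Since $\matr{R}=\matr{I}$ and $(k,\matr{X})=(n,\matr{I})$ are feasible, both minima exist.

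\subsection{Separation}

We use only the most basic separation theorem, and include its textbook proof.

\begin{lemma}\label{lem:sep}
If $C\subseteq\R^n$ is non-empty, compact and convex and $\e\notin C$, then some $\vect{y}\in\R^n$ satisfies $\la\vect{y},\vect{q}\ra<\la\vect{y},\e\ra$ for all $\vect{q}\in C$.
\end{lemma}
\begin{proof}
Let $\vect{p}\in C$ be nearest to $\e$ and put $\vect{y}=\e-\vect{p}\neq\vect{0}$. Moving from $\vect{p}$ towards $\vect{q}\in C$ cannot decrease the distance to $\e$, so $\la\vect{y},\vect{q}\ra\leq\la\vect{y},\vect{p}\ra=\la\vect{y},\e\ra-\|\vect{y}\|_2^2$.
\end{proof}

\section{Comparing the two \texorpdfstring{$\vartheta$}{theta}-numbers}\label{sec:main}

We begin with the inequality.

\begin{theorem}[{\cite[Theorem 16]{Silvestri}}]\label{thm:ineq}
Every $G\in\graphs$ satisfies $\hat{\vartheta}(G)\leq\vartheta^+(G)$.
\end{theorem}
\begin{proof}
Let $(k,\matr{X})$ be optimal for \eqref{eq:szeg}. We have to show that $\e$ belongs to the compact convex set
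\begin{equation*}
C:=\left\{\matr{R}\e\I\matr{R}\in\K,\ \tr(\matr{R})\leq k\right\}.
\end{equation*}
Suppose it does not. Take $\vect{y}$ from Lemma~\ref{lem:sep} and put $z_i:=\max(y_i,0)$. Since $\vect{0}\in C$, we have $0<\la\vect{y},\e\ra\leq\la\vect{z},\e\ra$, so we may rescale $\vect{y}$ to get $\la\vect{z},\e\ra=1$. Define $\matr{R}$ by
\begin{equation*}
r_{ij}:=k\,x_{ij}\sqrt{z_iz_j}.
\end{equation*}
This is a non-negative diagonal scaling of $\matr{X}$ with trace $k$, so $\matr{R}\e\in C$. Row $i$ of $\matr{R}$ is zero whenever $y_i\neq z_i$. Using this, then the symmetry of $\matr{R}$, then $\frac{z_i+z_j}{2}\geq\sqrt{z_iz_j}$ with $r_{ij}\geq0$, and then $k\matr{X}\succeq\matr{J}$, we get
\begin{equation*}
\la\vect{y},\matr{R}\e\ra
=\sum_{i,j}r_{ij}z_i
=\sum_{i,j}r_{ij}\,\frac{z_i+z_j}{2}
\geq k\sum_{i,j}x_{ij}z_iz_j
\geq\la\vect{z},\e\ra^2
=1\geq\la\vect{y},\e\ra.
\end{equation*}
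This contradicts the choice of $\vect{y}$.
\end{proof}

\begin{remark}
The proof in \cite{Silvestri} needs a positive solution of the $n$ quadratic equations $d_i(\matr{X}\vect{d})_i=1$, and must then estimate the trace of a matrix known only through these equations. Here no equations are solved, and the trace equals $k$ by construction.
\end{remark}

For the converse direction, note that every feasible matrix $\matr{R}$ of \eqref{eq:proj} satisfies $\matr{RJ}=\matr{JR}=\matr{J}$, and hence
\begin{equation}\label{eq:RJ}
\matr{R}-\tfrac1n\matr{J}=\left(\matr{I}-\tfrac1n\matr{J}\right)\matr{R}\left(\matr{I}-\tfrac1n\matr{J}\right)\succeq\matr{0}.
\end{equation}

\begin{theorem}[{\cite[Theorem 21]{Silvestri}}]\label{thm:eq}
Every vertex-transitive $G\in\graphs$ satisfies $\hat{\vartheta}(G)=\vartheta^+(G)$.
\end{theorem}
\begin{proof}
Let $t=\hat{\vartheta}(G)$, which is at least $1$ by \eqref{eq:RJ}. The optimal matrices of \eqref{eq:proj} form a convex set, which is preserved when rows and columns are permuted by an automorphism of $G$. Averaging over all automorphisms gives an optimal $\matr{R}$ whose diagonal entries all equal $t/n$, by transitivity. Then $\matr{X}:=\frac{n}{t}\matr{R}\in\K$ has unit diagonal, and $t\matr{X}=n\matr{R}\succeq\matr{J}$ by \eqref{eq:RJ}. Thus $\vartheta^+(G)\leq t$, and Theorem~\ref{thm:ineq} gives equality.
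\end{proof}

This completes the proof of the main result. The consequence for perfect graphs noted in \cite{Silvestri} follows from the usual sandwich bounds, whose standard proof we recall.

\begin{corollary}\label{cor:perfect}
Every $G\in\graphs$ satisfies $\omega(G)\leq\vartheta^+(\overline{G})\leq\chi(G)$. If $G$ is vertex-transitive and perfect, then $\omega(G)=\hat{\vartheta}(\overline{G})=\chi(G)$.
\end{corollary}
\begin{proof}
Consider \eqref{eq:szeg} for $\overline{G}$. If $(k,\matr{X})$ is feasible and $S$ is a clique of $G$, then $k|S|=k\,\e_S^\T\matr{X}\e_S\geq|S|^2$. If $T_1,\ldots,T_k$ are the classes of a colouring of $G$, then $(k,\sum_l\e_{T_l}\e_{T_l}^\T)$ is feasible by the Cauchy--Schwarz inequality. This proves the two bounds. For the second claim, apply Theorem~\ref{thm:eq} to $\overline{G}$ and use $\omega(G)=\chi(G)$.
\end{proof}

\section{Extension to the Worst Case Gap}\label{sec:gap}

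Let
\begin{equation*}
g(n):=\max\left\{\vartheta^+(G)-\hat{\vartheta}(G)\I G\in\graphs\right\}.
\end{equation*}
Theorem 17 of \cite{Silvestri} shows that $g(n)=\Omega(n)$, with $\limsup g(n)/n\geq 3/\sqrt2-2\approx0.1213$. The correct constant is $1/4$. To see this, we first show what \eqref{eq:RJ} gives when there is no symmetry.

\begin{lemma}\label{lem:reverse}
Every $G\in\graphs$ satisfies $\vartheta^+(G)^2\leq n\,\hat{\vartheta}(G)$.
\end{lemma}
\begin{proof}
Let $\matr{R}$ be optimal for \eqref{eq:proj}, and put $\matr{M}:=n\matr{R}$ and $k:=\sqrt{\tr(\matr{M})}$. By \eqref{eq:RJ} we have $\matr{M}\succeq\matr{J}$, so the diagonal entries $m_i$ of $\matr{M}$ are positive. Since they sum to $k^2$, the diagonal matrix $\matr{N}$ with entries $k^2/m_i$ also satisfies $\matr{N}\succeq\matr{J}$, by the Cauchy--Schwarz inequality. Set $a_i:=k^2/(k^2+m_i^2)$, $\vect{b}:=\e-\vect{a}$ and
\begin{equation*}
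\matr{Y}:=2\Diag(\vect{a})\,\matr{M}\Diag(\vect{a})+2\Diag(\vect{b})\,\matr{N}\Diag(\vect{b})\in\K.
\end{equation*}
For all $\vect{v}\in\R^n$ and $i\in[n]$, we have
\begin{equation*}
\vect{v}^\T\matr{Y}\vect{v}\geq2\la\vect{a},\vect{v}\ra^2+2\la\vect{b},\vect{v}\ra^2\geq\la\e,\vect{v}\ra^2
\qquad\text{and}\qquad
y_{ii}=\frac{2k^2m_i}{k^2+m_i^2}\leq k.
\end{equation*}
Raising the diagonal entries of $\matr{Y}$ to $k$ and dividing by $k$ therefore gives a matrix $\matr{X}$ such that $(k,\matr{X})$ is feasible for \eqref{eq:szeg}.
\end{proof}

\begin{theorem}
For all $n\geq1$, we have $\frac{n-2}{4}\leq g(n)\leq\frac{n}{4}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reverse}, the gap of any graph is at most $\vartheta^+(G)-\vartheta^+(G)^2/n\leq n/4$.

For the lower bound we use a family that is examined numerically in \cite[Section 5]{Silvestri}. Let $\overline{G}$ consist of a clique $S$ of size $s=\lceil n/2\rceil$ and $n-s$ isolated nodes. Then $\vartheta^+(G)\geq s$ by Corollary~\ref{cor:perfect}. The matrix
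\begin{equation*}
\matr{R}:=\tfrac1n\left(\matr{J}+s\Diag(\e_S)-\e_S\e_S^\T\right)
\end{equation*}
is non-negative, vanishes on the edges of $\overline{G}$ and has row sums one. It is positive semidefinite because $s\Diag(\e_S)\succeq\e_S\e_S^\T$. Hence
\begin{equation*}
g(n)\geq s-\tr(\matr{R})=s-\frac{n+s^2-s}{n}=\frac{(s-1)(n-s)}{n}\geq\frac{n-2}{4}.\qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

The inequality $\hat{\vartheta}(G)\leq\vartheta^+(G)$ reduces, after one separation step, to the inequality between the arithmetic and geometric means of two numbers. Equality holds whenever \eqref{eq:proj} has an optimal matrix with constant diagonal, which vertex-transitivity guarantees. For arbitrary graphs we obtain $\vartheta^+(G)^2/n\leq\hat{\vartheta}(G)\leq\vartheta^+(G)$, and the largest gap is $n/4$ up to an additive error of $1/2$.

\begin{thebibliography}{9}

\bibitem{BPS}
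R.~A. Brualdi, S.~V. Parter and H.~Schneider.
The diagonal equivalence of a nonnegative matrix to a stochastic matrix.
\emph{J. Math. Anal. Appl.}, 16:31--50, 1966.

\bibitem{CST}
M.~K. de~Carli Silva and L.~Tun\c{c}el.
An axiomatic duality framework for the theta body and related convex corners.
arXiv:1412.2103, 2014.

\bibitem{DR}
I.~Dukanovic and F.~Rendl.
Copositive programming motivated bounds on the stability and the chromatic numbers.
\emph{Math. Program.}, 121:249--268, 2010.

\bibitem{Knuth}
D.~E. Knuth.
The sandwich theorem.
\emph{Electron. J. Combin.}, 1:A1, 1994.

\bibitem{Lovasz}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Trans. Inform. Theory}, 25(1):1--7, 1979.

\bibitem{MO}
A.~W. Marshall and I.~Olkin.
Scaling of matrices to achieve specified row and column sums.
\emph{Numer. Math.}, 12:83--90, 1968.

\bibitem{Roberson}
D.~E. Roberson.
Conic formulations of graph homomorphisms.
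arXiv:1411.6723, 2014.

\bibitem{Silvestri}
F.~Silvestri.
A variant of the Lov\'asz-Theta number based on projection matrices.
arXiv:1708.06563, 2017.

\bibitem{Szegedy}
M.~Szegedy.
A note on the $\vartheta$ number of Lov\'asz and the generalized Delsarte bound.
In \emph{Proc. 35th Annual Symposium on Foundations of Computer Science}, pages 36--39, 1994.

\end{thebibliography}

\end{document}
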